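# Forecasting from a Fixed Panel: Nearly Instance-Optimal Social Sensors for SEIR Epidemics

Claude

*Autonomous unpublished manuscript*

## Abstract

Social network sensors are people who are monitored in the hope of seeing an epidemic early. Existing selection rules give a lead time on some contact networks and none on others. We give a design whose size is nearly optimal on every network. The setting is the Markov SEIR model with known rates and error-free tests. The task is to forecast, to within $\varepsilon$ and from any current state, the expected fraction of people ever infected $\Delta$ days later. Our algorithm sees the network only by interviewing people about their contacts, and it fixes its panel before the outbreak. For any fixed $\eta>0$, its mean error is at most $(1+\eta)\varepsilon$. With probability $9/10$, it contacts only $O(\log^2(1/\varepsilon))$ times as many people as the best strategy that knows the whole network and tests adaptively. This factor does not depend on the population size, the degrees, the rates or $\Delta$. It is best possible for algorithms of this kind, already for SI epidemics on directed networks. If single cases found only small shares of the infections within $\Delta$ days, a few such panels also trace the realized epidemic curve $\Delta$ days ahead.

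## 1 Introduction

How many people must be watched today to know what an epidemic will have done in three weeks? The answer depends on the contact network, which is usually unknown. A health agency would like a recruiting procedure that delivers the lead time it asks for, on whatever network its city has, without enrolling more people than necessary.

Christakis and Fowler [1] proposed monitoring the friends of random people. Shao et al. [2] found that this gives about eleven days of lead on a star-like network and none on a synthetic network of Miami. They formalized the maximization of peak lead time, and obtained better sensors from simulated transmission trees (dendrograms) and their dominators.

Three issues remained. First, none of these rules guarantees a lead time. Second, the better rules need the entire network, and the less intrusive surrogates tested in [2] lose part of the lead. Third, it was left open whether sensors should be recruited dynamically as data arrive.

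We address all three for forecasts that must be valid in every state of the epidemic. We keep the idea of a fixed sensor set, but we allow any function of its test results to serve as the forecast. Throughout, the disease is Markov SEIR, its parameters are known, interviews report contact rates exactly, and tests are error-free. Our contributions are:

1. We give an algorithm that builds a fixed panel from interviews alone. On every network and for every lead time, it contacts at most $O(\log^2(1/\varepsilon))$ times as many people as the optimal strategy for that network, with probability $9/10$ (Theorem 1). Thus complete network knowledge and adaptive testing are together worth at most this factor.
2. We prove that the factor cannot be improved for panels built from interviews, using SI epidemics on directed networks (Theorem 2).
3. We show that the panels reproduce the realized curve ahead of time, up to an error controlled by the largest dominated family in the dendrogram. A sufficiently pronounced peak is then seen with the prescribed lead (Theorem 3).
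4. We give explicit panel sizes when total contact rates are bounded. In that case we also compare the design with strategies that only have to handle outbreaks of a given age, or outbreaks from one random seed (Sections 5.2 and 5.3).

Section 2 recalls the model, and Section 3 states the problem and the main theorems. Section 4 presents the algorithm and its analysis. Section 5 treats peaks, panel sizes and tightness. Related work is discussed in Section 6, and Section 7 concludes.

## 2 Background

### 2.1 Epidemic Model

A network is a set $V$ of $n$ people with rates $\beta_{uv}\ge0$, not necessarily symmetric. Each person is susceptible, exposed, infectious or recovered. An infectious person $u$ exposes a susceptible person $v$ at rate $\beta_{uv}$. Exposed people become infectious at rate $\alpha$, and infectious people recover at rate $\gamma$. We allow $\alpha=\infty$ (no exposed compartment) and $\gamma=0$ (no recovered compartment), so SIR and SI are included.

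A *state* $\sigma$ assigns a compartment to each person, and $\sigma_t$ is the state at time $t$. For $A\subseteq V$, let $\sigma_A$ be the state in which $A$ is infectious and everyone else is susceptible. Let $C(t)$ be the fraction of people who are no longer susceptible at time $t$. The daily incidence is $C(t)-C(t-1)$.

### 2.2 Social Sensors and Lead Time

In [1, 2], the lead time of a sensor set is the time by which its own incidence peaks before that of a random control group. No selection rule can make this positive on all networks. On a complete graph with equal rates and a random seed, for example, all sets of the same size have identically distributed curves.

Such a set can still carry information about the future. We therefore measure lead time by how far ahead the sensors let us forecast. An observer who saw the state of everyone would report

$$\Phi_\Delta(\sigma)=\mathbb E\,[\,C(t+\Delta)\mid \sigma_t=\sigma\,].$$

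Our goal is to recover this number from few people.

## 3 Problem Formulation

A *test* of $v$ returns the current compartment of $v$. An *interview* of $v$ returns the people $u$ with $\beta_{uv}>0$, together with these rates.

> **$(\Delta,\varepsilon)$-Minimum Forecasting Panel (MFP)**
>
> ***Given:*** The set $V$, the rates $\alpha,\gamma$, a lead time $\Delta$, an accuracy $\varepsilon\in(0,1/20]$, and the ability to interview.
>
> ***Find:*** A random panel $P\subseteq V$ and a function $\widehat\Phi$ of the compartments of its members, contacting as few people as possible, such that
> $$\mathbb E\,|\widehat\Phi(\sigma)-\Phi_\Delta(\sigma)|\le\varepsilon\quad\text{for every state }\sigma.$$

**Justification:** The panel is drawn independently of the outbreak. The guarantee therefore holds on each day, whatever the number, places and times of the introductions so far.

We compare with a much more powerful opponent. A *forecaster* knows the whole network, may randomize, and chooses each test after seeing the earlier results. Call it a $(k,\varepsilon)$-*forecaster* if, in every state, it makes at most $k$ tests on average and estimates $\Phi_\Delta$ with mean absolute error at most $\varepsilon$. For the network at hand, let $k^*=k^*(\Delta,\varepsilon)$ be the infimum of such $k$. Comparing $\sigma_\emptyset$ with $\sigma_V$ shows that $k^*\ge1-2\varepsilon$.

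**Theorem 1.** *Fix $\eta\in(0,1]$. The algorithm of Section 4 uses only the input of MFP, and on every network it has the following properties.*

*(a) For every state $\sigma$, $\ \mathbb E|\widehat\Phi(\sigma)-\Phi_\Delta(\sigma)|\le(1+\eta)\varepsilon$.*

*(b) With probability at least $9/10$, the number of people interviewed or enrolled is $O(\log^2(1/\varepsilon))\,k^*(\Delta,\varepsilon)$. The implied constant depends only on $\eta$.*

**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for all sufficiently small $\varepsilon$, in the SI model with $\Delta=1$. Suppose an algorithm fixes its panel from interviews alone and has mean error at most $2\varepsilon$ for every network and state. Then on some directed network it interviews or enrolls at least $c_0\log^2(1/\varepsilon)\,k^*(1,\varepsilon)$ people with probability at least $1/2$.*

## 4 Proposed Approach

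We first express $\Phi_\Delta$ through dendrograms grown backwards in time, whose vertex sets we call pools. We then show that the existence of any cheap forecaster forces the pools to be small outside a small set of people. Finally, we exploit that set without ever identifying it.

**Reversed dendrograms.** A *scenario* consists of independent variables $L_v\sim\mathrm{Exp}(\alpha)$, $D_v\sim\mathrm{Exp}(\gamma)$ and $X_{uv}\sim\mathrm{Exp}(\beta_{uv})$. They are the latent period of $v$, its infectious period, and the delay from the onset of infectiousness in $u$ to its first contact with $v$. By memorylessness, a scenario generates the epidemic from any state, with $L_v$ and $D_v$ read as remaining durations.

The arc $uv$ is *live* if $X_{uv}<D_u$. A simple path $v_0,\dots,v_j$ of live arcs has *length*

$$X_{v_0v_1}+\sum_{i=1}^{j-1}\big(L_{v_i}+X_{v_iv_{i+1}}\big).$$

Draw a scenario and an independent uniform root $x\in V$. The *pool* $B$ consists of $x$ and everyone with a live path to $x$ of length at most $\Delta$. Let $Y(\sigma)$ indicate that $x$ is not susceptible at time $\Delta$ when the scenario is run from $\sigma$.

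The next lemma is the SEIR form of the reverse reachability identity [7, 8, 9].

**Lemma 1.** *The value $Y(\sigma)$ depends on $\sigma$ only through the members of $B$. Moreover, $\mathbb EY(\sigma)=\Phi_\Delta(\sigma)$ and $Y(\sigma_A)=\mathbf 1\{B\cap A\ne\emptyset\}$. The pool can be grown one member at a time, interviewing only the members already found.*

*Proof.* The expectation is the definition of $\Phi_\Delta$. A susceptible root is infected by time $\Delta$ exactly when some live path $v_0,\dots,v_j=x$ has $v_1,\dots,v_j$ susceptible in $\sigma$ and one of the following holds:

- $v_0$ is infectious and the length is at most $\Delta$;
- $v_0$ is exposed and $L_{v_0}$ plus the length is at most $\Delta$.

Final segments of a path are no longer than the path, so every such path lies in $B$. For $\sigma_A$, any path from $A$ can be shortened to start at its last member of $A$, which gives the formula for $Y(\sigma_A)$.

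To grow $B$, run Dijkstra's algorithm backwards from $x$, sampling variables when they are first needed. Finding the next member, or learning that there is none, uses only arcs into earlier members. ∎

Averaging $Y$ over $O(\varepsilon^{-2})$ pools gives a valid panel, but it can be far from optimal. Very rare pools may be enormous. Pools of moderate frequency may be sampled about $1/\varepsilon$ times too often. Large pools may also be cheap, because they consist mostly of the same people.

**What a forecaster cannot see.** Fix a $(k,\varepsilon)$-forecaster that never repeats a test, and numbers $\rho_v,\theta_v\in[0,1)$. Put each $v$ in a set $A$ independently with probability $\rho_v$. Run the forecaster on $\sigma_A$ and let $Q$ be the set it tests. Form $A'$ from $A$ by adding each $v\notin Q$ independently with probability $\theta_v$. Write $\rho'_v=\rho_v+\theta_v(1-\rho_v)$ and

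$$Z=\prod_{v\in Q\cap A}\frac{\rho_v}{\rho'_v}\prod_{v\in Q\setminus A}\frac{1-\rho_v}{1-\rho'_v}.$$

**Lemma 2.** *Let $B$ be an independent pool.*

*(i) For every $z>0$, $\ \Pr(B\cap A=\emptyset,\ B\cap A'\neq\emptyset,\ Z\le z)\le(1+z)\varepsilon$.*

*(ii) If $\rho_v,\theta_v\le1/4$ and $\theta_v^2\le\rho_v/(4k)$ for all $v$, then $\Pr(Z>e^4)\le1/4$.*

*Proof.* Let $A''$ contain each $v$ independently with probability $\rho'_v$, and fix the forecaster's coins. A transcript of tests and answers that can occur under $A$ is $Z$ times as likely under $A$ as under $A''$. Given the transcript, $A'$ and $A''$ have the same law. Hence the mean error on $\sigma_{A'}$, restricted to the event $Z\le z$, is at most $z\varepsilon$.

With the same coins, the forecaster gives the same output on $\sigma_A$ and $\sigma_{A'}$. The triangle inequality yields

$$\mathbb E\big[(\Phi_\Delta(\sigma_{A'})-\Phi_\Delta(\sigma_A))\,\mathbf 1\{Z\le z\}\big]\le(1+z)\varepsilon.$$

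By Lemma 1, this is (i).

For (ii), the decision to test $v$ does not depend on whether $v\in A$. So $\mathbb E\ln Z=\sum_v\Pr(v\in Q)\,d_v$, where $d_v$ is the relative entropy of $\mathrm{Bernoulli}(\rho_v)$ with respect to $\mathrm{Bernoulli}(\rho'_v)$. If $\rho_v=0$ then $d_v=0$. Otherwise

$$d_v\le\frac{(\rho'_v-\rho_v)^2}{\rho'_v(1-\rho'_v)}\le\frac{2\theta_v^2}{\rho_v}\le\frac1{2k}.$$

Thus $\mathbb E\ln Z\le1/2$. The negative part of $\ln Z$ is at most $1/(eZ)$, and $\mathbb E[1/Z]\le1$. The positive part therefore has mean at most $1/2+1/e<1$, and Markov's inequality gives (ii). ∎

**The structure behind a cheap forecaster.** Put $J=\lceil\log_2(1/\varepsilon)\rceil$.

**Lemma 3.** *Suppose a $(k,\varepsilon)$-forecaster exists, with $k\ge1$. Let $\delta=\eta/20$ and $K^*=2k/\delta^3$. Then*

$$\Pr(|B|>K^*)\le(2+\eta/2)\varepsilon, \tag{1}$$

*and there is a set $H$ of at most $8kJ$ people such that*

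$$\mathbb E\sqrt{\min\{|B\setminus H|,K^*\}}\le W:=8000\,J\varepsilon\sqrt{K^*}. \tag{2}$$

*Proof.* Take $\rho_v=0$ and $\theta_v=\delta^2/k$. With probability at least $1-\delta$ we have $|Q|\le k/\delta$, and then $Z\le1/(1-\delta)$. In that case a pool larger than $K^*$ has at least $k/\delta^3$ untested members, so $A'$ meets it with probability at least $1-e^{-1/\delta}\ge1-\delta$. Lemma 2(i) gives $\Pr(|B|>K^*)\le2\varepsilon/(1-\delta)^3$, which implies (1).

For (2), we work down through the scales $s_j=4^{-j}K^*$, for $j=1,\dots,J$, and build sets $\emptyset=H_0\subseteq\dots\subseteq H_J=H$. Call a pool *$j$-bad* if

$$|B\setminus H_{j-1}|\le4s_j\quad\text{and}\quad|B\setminus H_j|>s_j.$$

If $s_j<1/4$, set $H_j=H_{j-1}$. No pool is then $j$-bad.

Otherwise write $s=s_j$. Set $\rho_v=\theta_v=0$ on $H_{j-1}$, and elsewhere set

$$\rho_v=\frac1{16s},\qquad\theta_v=\theta:=\frac1{8\sqrt{sK^*}}.$$

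These values satisfy the hypothesis of Lemma 2(ii). Obtain $H_j$ from $H_{j-1}$ by adding every person whom the forecaster tests with probability greater than $1/8$ in this experiment. At most $8k$ people are added.

Fix a $j$-bad pool. Each of the following events has probability at most $1/4$:

- $A$ meets $B$, by a union bound;
- $Q$ contains at least half of $B\setminus H_j$, by Markov's inequality;
- $Z>e^4$, by Lemma 2(ii).

When none occurs, $A'$ meets $B$ with conditional probability at least $1-e^{-\theta s/2}\ge\sqrt{s/K^*}/17$. Since $1+e^4<56$, Lemma 2(i) gives

$$\Pr(B\text{ is }j\text{-bad})\le4\cdot17\cdot56\,\varepsilon\sqrt{K^*/s_j}=3808\,\varepsilon\sqrt{K^*/s_j}.$$

Now consider a pool with $|B|\le K^*$. If $|B\setminus H_j|>s_j$ for some $j$, then it is $j$-bad for the least such $j$, and $|B\setminus H|\le4s_j$. Otherwise $|B\setminus H|\le s_J\le\varepsilon^2K^*$. Using (1) for the larger pools, the left side of (2) is at most

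$$3\varepsilon\sqrt{K^*}+\sum_{j=1}^J2\sqrt{s_j}\,\Pr(B\text{ is }j\text{-bad})+\varepsilon\sqrt{K^*}\le W.\qquad∎$$

**The algorithm.** We know neither $K^*$ nor $H$. We estimate a cap on pool sizes, and we charge each pool only for the people it newly brings to the panel.

Let $c$ be a sufficiently large constant depending on $\eta$. Put $M=\lceil c/\varepsilon^2\rceil$ and $m=\lceil cJ/\varepsilon\rceil$. Given a cap $K$, a *batch* with parameter $\tau$ repeats the following $M$ times.

> Draw a fresh pool $B$ and an independent uniform $U\in(0,1)$, and let $s=|B\setminus P|$. If $|B|\le K$ and $s\le\tau/U^2$, accept $B$ and add its members to $P$. Abandon the growth of $B$ as soon as its next member would violate either bound.

A pool with $|B|\le K$ is thus accepted with probability $p=\min\{1,\sqrt{\tau/s}\}$, where $p=1$ if $s=0$. The **reversed dendrogram (RD) panel** is built as follows.

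1. Grow $m$ independent pools in lockstep. Stop at the least integer $K\ge1$ such that at most $(2+\eta)\varepsilon m$ of them have more than $K$ members.
2. Start with $P=\emptyset$. For $r=0,1,2,\dots$, run a batch with $\tau=2^rcJK/M$. Stop after the first batch that adds at most $\tau M$ people.
3. Run one more batch with the same $\tau$. Using only the pools accepted in this last batch, define
$$\widehat\Phi(\sigma)=\frac12+\frac1M\sum_{i\text{ accepted}}\frac{Y_i(\sigma)-1/2}{p_i},$$
clipped to $[0,1]$.

Step 2 stops at the latest when $\tau\ge K$. By Lemma 1, a forecast is computed by testing $P$ and replaying the stored scenarios.

Write $g_\tau(s)=sp=\min\{s,\sqrt{\tau s}\}$. The mean number of people added by one draw is

$$\mu(P,\tau)=\mathbb E\big[g_\tau(|B\setminus P|)\,\mathbf 1\{|B|\le K\}\big].$$

It can only decrease as $P$ grows.

*Proof of Theorem 1(a).* We first show that, with high probability, Steps 1 and 2 end with

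$$\Pr(|B|>K)\le(2+3\eta/2)\varepsilon, \tag{3}$$

$$\mu(P,\tau)\le4\tau. \tag{4}$$

Let $K'\ge0$ be the largest integer with $\Pr(|B|>K')>(2+3\eta/2)\varepsilon$. If (3) fails, then at most $(2+\eta)\varepsilon m$ of the sampled pools exceed $K'$. By a Chernoff bound, this has probability $e^{-\Omega(\eta^2cJ)}$.

Within batch $r$, let $\xi_i\in[0,K]$ be the number of people added by draw $i$, and let $\mu_i$ be its conditional mean. Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le l}(\mu_i/2-\xi_i)/K\big)$ is a supermartingale. If Step 2 stops at this batch and (4) fails, then every $\mu_i$ exceeds $4\tau$ while $\sum_i\xi_i\le\tau M$. This has probability at most $e^{-\tau M/K}=e^{-2^rcJ}$.

Sum over $r$ and use $e^{-J}\le\varepsilon$. For large $c$, the probability that (3) or (4) fails is at most $\eta\varepsilon/8$.

Now condition on an outcome satisfying both. Each draw in Step 3 contributes the term $\mathbf 1\{\text{accepted}\}(Y-1/2)/p$. Given the earlier draws, its mean is $\mathbb E[(Y-1/2)\mathbf 1\{|B|\le K\}]$. By (3), this is within $(1+3\eta/4)\varepsilon$ of $\Phi_\Delta(\sigma)-1/2$.

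Since $1/p\le1+g_\tau(s)/\tau$, inequality (4) bounds the conditional second moment of each term by $5/4$. The centered terms are martingale differences. Their average therefore has standard deviation at most $\sqrt{5/(4M)}\le\eta\varepsilon/8$.

Clipping does not increase the error and keeps it at most $1$. Adding the bias, the standard deviation and the failure probability gives (a). ∎

*Proof of Theorem 1(b).* Apply Lemma 3 with $k=2k^*\ge1$. Implied constants below depend only on $\eta$. By (1), a Chernoff bound and the proof of (a), with probability at least $19/20$ we have both $K\le K^*$ and (3). We show that the expected number of people contacted on this event is $O(J^2K^*)$. Markov's inequality then gives (b).

*Step 1.* At most $|H|+\sum_{i\le m}\min\{|B_i\setminus H|,K^*\}$ people are interviewed. By (2), the mean of this quantity is at most $|H|+m\sqrt{K^*}\,W=O(J^2K^*)$. From now on, condition on $K$.

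*Enrollment.* Consider accepted pools in which at least half of the new members lie in $H$. Each person is new only once, so these pools add at most $2|H|$ people over the entire run.

Every other accepted pool has $s\le2|B\setminus H|$. By (2), such pools add at most $\sqrt{2\tau}\,W$ people per draw in conditional expectation. Put

$$\tau^*=\max\{cJK/M,\ 32|H|/M,\ 512W^2\},$$

so that $\tau^*M=O(J^2K^*)$. A batch with $\tau\ge\tau^*$ adds on average at most $2|H|+M\sqrt{2\tau}\,W\le\tau M/8$ people. Step 2 therefore continues past it with probability at most $1/8$.

Since $\tau$ doubles, $\mathbb E\sum\sqrt\tau=O(\sqrt{\tau^*})$, where the sum is over all batches run, including the one in Step 3. Hence

$$\mathbb E|P|\le2|H|+O(MW\sqrt{\tau^*})=O(\tau^*M).$$

*Interviews.* A draw interviews at most $\min\{s,K,\tau/U^2\}$ people outside the current panel. Integrating over $U$ bounds the mean by $2g_\tau(s)$, and also by $2\sqrt{\tau K}$. We use the first bound when $|B|\le K$, and these terms sum to $2\mathbb E|P|$ in expectation. We use the second when $|B|>K$, which has probability at most $4\varepsilon$ by (3). Those terms contribute $O(M\varepsilon\sqrt{K^*\tau^*})=O(\tau^*M)$. ∎

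The proof of (a) applies to any indicator determined by the pool. The same panel therefore forecasts the size of each compartment, at each horizon up to $\Delta$, with the same accuracy.

## 5 Further Results

We now take up four questions.

1. Does the panel show the actual peak in advance? (Section 5.1)
2. How large is the panel? (Section 5.2)
3. Does its optimality depend on freshly seeded states? (Section 5.3)
4. Can the logarithmic factor be reduced? (Section 5.4)

### 5.1 Does the panel show the peak in advance?

The realized curve has randomness that no observer can predict. We bound it through dominators in the dendrogram.

Let $\Delta$ be a positive integer, and consider days $t=0,\dots,T$ of an outbreak with any initial state. Trace each person infected during $(t,t+\Delta]$ back through their infectors until reaching someone, $u$, who was already infected at time $t$. The people traced to $u$ form the *family* of $u$. Let $f_{t,u}$ be its size divided by $n$, and put $\Gamma=\max_{t,u}f_{t,u}$.

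**Lemma 4.** $\ \mathrm{Var}(C(t+\Delta)\mid\sigma_t)\le\mathbb E\big[\sum_uf_{t,u}^2\mid\sigma_t\big].$

*Proof.* We use the van den Berg–Kesten–Reimer inequality [14], in its form for continuous variables [15]. For finitely many independent coordinates and Borel events $E_1,E_2$, it states that the probability that $E_1$ and $E_2$ are certified by disjoint sets of coordinates is at most $\Pr(E_1)\Pr(E_2)$.

Take one coordinate $(L_v,D_v,(X_{vw})_w)$ for each person. For $x$ susceptible in $\sigma_t$, let $E_x$ be the event that $x$ is infected by $t+\Delta$. It is certified by the coordinates along the chain of infections leading to $x$, and chains in different families are disjoint. So $\mathrm{Cov}(\mathbf 1_{E_x},\mathbf 1_{E_y})$ is at most the probability that $x$ and $y$ belong to the same family. Sum over $x,y$ and divide by $n^2$. ∎

**Theorem 3.** *Let $\zeta\in(0,1)$. Build $\lceil8\ln((T+1)/\zeta)\rceil$ independent RD panels with $\eta=1$, and let $\widehat C(t)$ be a median of their forecasts on day $t$. With probability at least $1-2\zeta$,*

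$$\max_{0\le t\le T}|\widehat C(t)-C(t+\Delta)|\le\kappa:=8\varepsilon+\sqrt{\Delta\,\mathbb E\Gamma/\zeta}.$$

*On this event, suppose the daily incidence peaks on one of the days $\Delta+1,\dots,\Delta+T$, and is more than $4\kappa$ below its maximum on all days more than $w$ days from the peak. Then the daily increments of $\widehat C$ peak between $\Delta-w$ and $\Delta+w$ days before the daily incidence does.*

*Proof.* On a given day, each panel misses $\Phi_\Delta(\sigma_t)$ by more than $8\varepsilon$ with probability at most $1/4$. By Hoeffding's inequality and a union bound, the median is within $8\varepsilon$ on all days except with probability $\zeta$. Lemma 4 gives

$$\sum_t\mathbb E\big(C(t+\Delta)-\Phi_\Delta(\sigma_t)\big)^2\le\mathbb E\Big[\Gamma\sum_t\big(C(t+\Delta)-C(t)\big)\Big]\le\Delta\,\mathbb E\Gamma.$$

Markov's inequality proves the first claim. The two sequences of daily increments then differ by at most $2\kappa$, which proves the second. ∎

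For example, suppose each person's outgoing rates sum to at most $b$. A family together with its founder is then dominated by a Yule process of rate $b$, whose size at time $\Delta$ is geometric with mean $e^{b\Delta}$. Hence

$$\mathbb E\Gamma\le e^{b\Delta}\big(1+\ln(n(T+1))\big)/n.$$

For fixed $b$, $\Delta$ and $T$, this vanishes as the population grows.

### 5.2 How large is the panel?

By Lemma 1, $\mathbb E|B|=\sum_v\Phi_\Delta(\sigma_{\{v\}})$. This is the mean number of cases $\Delta$ days after one uniformly random infectious seed. Averaging independent pools gives

$$k^*(\Delta,\varepsilon)\le\lceil1/(4\varepsilon^2)\rceil\,\mathbb E|B|. \tag{5}$$

**Proposition 1.** *Suppose each person's incoming rates sum to at most $b>\gamma$. Let $\lambda>0$ solve $(\lambda+\alpha)(\lambda+\gamma)=\alpha b$, with $\lambda=b-\gamma$ if $\alpha=\infty$. For every root, the mean pool size is at most $(b/\lambda)e^{\lambda\Delta}$.*

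*Proof.* On the event that $uv$ is live, $X_{uv}$ has density at most $\beta_{uv}e^{-\gamma s}$. The variables along a simple path are independent, and the products of rates over $j$-arc paths into the root sum to at most $b^j$. So $\mathbb E|B|-1$ is at most the number of births, $b\int_0^\Delta I(s)\,ds$, in the linear system

$$E'=bI-\alpha E,\qquad I'=\alpha E-\gamma I,\qquad(E,I)(0)=(0,1).$$

Differentiation shows that $I+\alpha E/(\alpha+\lambda)=e^{\lambda s}$. Thus $I(s)\le e^{\lambda s}$, as also holds when $\alpha=\infty$. Integrate and use $\lambda\le b$. ∎

By (5) and Theorem 1, a budget of $k$ people buys a lead of $(\ln k)/\lambda-O(1)$ on every such network. Here the constant depends on $\varepsilon,\eta,\alpha,\gamma$ and $b$.

The proposition also limits designs tailored to one random seed. It shows that any given person is infected by time $t$ with probability at most $(b/\lambda)e^{\lambda t}/n$. With probability $9/10$, any fixed set of $k$ sensors is therefore entirely susceptible until time $\ln(n/k)/\lambda-O(1)$.

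Suppose major outbreaks peak at time $(\ln n)/\lambda+O(1)$, as they do under homogeneous mixing [16]. Then, with the same probability, those sensors see nothing until $(\ln k)/\lambda+O(1)$ days before the peak. The RD panel comes within a constant number of days of this limit.

Shao et al. [2] distinguish forecasting from mere detection. On every network, forecasting costs at most a factor $O(\varepsilon^{-2})$ more than detection that is always timely.

**Proposition 2.** *Suppose a procedure makes at most $k\ge1$ tests on average. Suppose it raises an alarm with probability at most $1/10$ in the state $\sigma_\emptyset$, and with probability at least $9/10$ whenever $\Phi_\Delta(\sigma)\ge\varepsilon$. Then $k^*(\Delta,2\varepsilon)=O(k/\varepsilon^2)$.*

*Proof.* Put each person in $A$ independently with probability $1/(10k)$. With probability at least $9/10$, the set $A$ avoids everyone tested on $\sigma_\emptyset$. So the alarm probability on $\sigma_A$ is at most $1/5$.

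A pool larger than $100k$ avoids $A$ with probability at most $e^{-10}$. If such pools had probability at least $2\varepsilon$, then $\Phi_\Delta(\sigma_A)\ge\varepsilon$ would hold with probability at least $1-2e^{-10}$, a contradiction.

Now average $\lceil1/(4\varepsilon^2)\rceil$ pools, scoring $1/2$ without testing whenever a pool exceeds $100k$. The bias and the standard deviation are each at most $\varepsilon$. ∎

### 5.3 What if the outbreak is already some days old?

Lemma 3 uses scattered infections. With bounded rates, an opponent gains only a bounded factor if every outbreak is first left to run for a fixed time.

**Proposition 3.** *Suppose each person's incoming rates and outgoing rates each sum to at most $b$. Let $\varepsilon\le1/40$ and $n\ge2e^{2b(a+\Delta)}/\varepsilon^2$. Suppose that, for every initial state, a forecaster testing on day $a$ makes at most $k\ge1$ tests and has error at most $\varepsilon$, both averaged over its coins and the first $a$ days. Then the RD panel for $(\Delta,2\varepsilon)$ contacts $O(e^{ba}k\log^2(1/\varepsilon))$ people with probability at least $9/10$.*

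*Proof.* We build a forecaster for horizon $a+\Delta$ that tests on day $0$. Simulate the first $a$ days with Poisson contact arrows and Poisson progression and recovery marks. To answer a day-$a$ test of $v$, follow arrows backwards in time from $(v,a)$ and test the people reached.

Stop each search at space-time points that were explored earlier. Arrows into unexplored points are independent of the past, so each search is dominated by a Yule process of rate $b$. The mean total number of tests is at most $e^{ba}k$.

The output has mean error at most $\varepsilon$ for $\Phi_\Delta(\sigma_a)$. This variable has mean $\Phi_{a+\Delta}(\sigma_0)$. Its variance is at most that of $C(a+\Delta)$, which by Lemma 4 and the Yule bound is at most $2e^{2b(a+\Delta)}/n\le\varepsilon^2$. (Lemma 4 does not use that the horizon is an integer.) We thus have an $(e^{ba}k,2\varepsilon)$-forecaster for horizon $a+\Delta$.

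Pools grow with the horizon, so the resulting bounds (1) and (2) also hold at horizon $\Delta$. The proof of Theorem 1(b) uses the forecaster only through these bounds and the size of $H$. ∎

### 5.4 Can the logarithmic factor be reduced?

We construct two networks that a few interviews cannot tell apart. On the first, only one pool size matters in any given state. On the second, all sizes can matter at once.

*Proof of Theorem 2.* There are $J$ reservoirs $R_1,\dots,R_J$, each consisting of $r$ people with no incoming arcs. Everyone else is a *target* of some class $j\in\{1,\dots,J\}$. The share $\pi_j$ of class $j$ among targets is proportional to $2^{-j}$, so $2^{-j}\le\pi_j\le2^{1-j}$.

A target of class $j$ has incoming arcs from a list of $4^j$ reservoir members. In the network $G_1$, all lists come from $R_1$. In $G_2$, the lists of class $j$ come from $R_j$. Within each class, every possible list occurs equally often.

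Keep $\varepsilon$ fixed, and let the common arc rate, $r$ and $n/r$ tend to infinity. With probability $1-o(1)$, a pool is then a random target together with its list.

*On $G_1$, we have $k^*=O(4^J)$.* Let $\rho$ be the infected fraction of $R_1$. Test random members of $R_1$, with replacement, until two results are positive or $4^J$ tests have been made. Let $N$ be the number of tests. The untruncated waiting time $N'$ satisfies $\mathbb EN'=2/\rho$ and $\mathbb E[1/(N'-1)]=\rho$. Hence

$$\mathbb E[\rho N]\le2,\qquad\mathbb E\big[\mathbf 1\{N<4^J\}/(\rho N)\big]\le1,$$

where the second expression is read as zero if $\rho=0$.

Call class $j$ *low* if $4^j\le N$, and *high* otherwise. Approximate $Y$ by the target's own infection indicator in a low class, and by $1$ in a high class. This approximation is wrong with probability $e_j\le4^j\rho$ in a low class, and $e_j\le1/(4^j\rho)$ in a high class.

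For a constant $h$, estimate the mean of the approximation from $\lceil h4^J\rceil$ random targets. Estimate the correction in class $j$ from $\lceil h4^{J-j}w_j\rceil$ random targets and their lists, where

$$w_j=\min\{2^j/\sqrt N,\ \sqrt N/2^j\}.$$

Since $\sum_jw_j\le4$, this takes $O(h4^J)$ tests. Given $N$, the estimate has bias $o(1)$, and its variance is at most

$$\frac1{h4^J}\Big(1+4\sum_j\frac{e_j}{w_j}\Big)\le\frac1{h4^J}\Big(1+8\rho N+\frac{8\cdot\mathbf 1\{N<4^J\}}{\rho N}\Big).$$

The mean of the right side is at most $25\varepsilon^2/h$. Taking $h=100$ proves the claim.

*On $G_2$, small panels fail.* Put $q=\lfloor10^{-8}J^2/\varepsilon^2\rfloor$, which is at least $4^J$ for small $\varepsilon$. Suppose that, for some labeling of $G_2$, the algorithm contacts at most $q$ people with probability at least $1/3$. This event does not depend on the state. Conditioning on it gives a $(q,6\varepsilon)$-forecaster that never makes more than $q$ tests.

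Apply Lemma 2 with $\rho_v=4^{-j-1}$ and $\theta_v=2^{-j}/(4\sqrt q)$ on $R_j$, and with both equal to zero elsewhere. A random list of class $j$ meets $A$ with probability at most $1/4$, and meets $Q$ with probability $o(1)$. Also $\Pr(Z>e^4)\le1/4$. When none of these events occurs, the list meets $A'$ with probability at least

$$1-\exp\big(-2^j/(4\sqrt q)\big)\ge2^j/(5\sqrt q).$$

Lemma 2(i) gives

$$56\cdot6\varepsilon\ge\sum_{j=1}^J2^{-j}\cdot\frac14\cdot\frac{2^j}{5\sqrt q}-o(1)=\frac J{20\sqrt q}-o(1)\ge500\varepsilon-o(1),$$

a contradiction.

*Transfer to $G_1$.* Label each network uniformly at random, and consider the first $q$ interviews. With probability $1-o(1)$, every previously unseen person who is interviewed is a target whose list consists of unseen labels. The classes of these targets follow the law $\pi$, up to $o(1)$, and interviews of list members return nothing.

So the transcripts on $G_1$ and $G_2$ are within $o(1)$ in total variation. For some labeling of $G_1$, the algorithm therefore contacts more than $q$ people with probability at least $1/2$. On that network, $q=\Omega(J^2)\,k^*$. ∎

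## 6 Related Work

Sensor selection has mostly been studied with a fixed distribution of outbreaks. Christakis and Fowler [1] and Shao et al. [2] seek groups whose own curve is early. Leskovec et al. [3] optimize submodular detection objectives, and Heavey et al. [4] give bicriteria guarantees for detection delay. Mishra et al. [5] maximize mutual information with the outbreak size. They prove hardness, and list provable guarantees and the time to peak as open directions. Our criterion differs from these because it requires accuracy in every state. We do not solve the peak lead time maximization problem of [2] or the problem of [5] as posed. We know of no earlier sensor design for forecasting that is nearly optimal on each network, in the instance-by-instance sense of Fagin, Lotem and Naor [17].

The closest algorithmic work is that of Alimohammadi, Borgs, van der Hofstad and Saberi [6]. They estimate an epidemic trajectory from a few local explorations, under conditions on the neighborhoods. Backward exploration itself is older. It appears as reverse reachability in the work of Cohen [7] and Borgs et al. [8], and as susceptibility sets in the work of Ball and Neal [9]. Lemma 1 and bound (5) belong to this tradition. What is new here is the converse in Lemma 3, the algorithm that matches it on every network, and the tightness of the factor between them.

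Several tools are borrowed. The weights are those of Horvitz and Thompson [10], and random abandonment of expensive samples is familiar from simulation, for example in Rhee and Glynn [11]. Charging random enrollments to a comparison set that the algorithm never sees resembles Meyerson's analysis of online facility location [12]. Lemma 2 is a form of Le Cam's two-point method [13]. Lemma 4 is a standard use of disjoint occurrence, and Sadeh, Cohen and Kaplan [18] prove related variance bounds for discrete-time cascades.

A complementary line of work asks when the disease parameters can be learned. Baek et al. [19] prove lower bounds for estimating them from aggregate counts early in an epidemic. We take those parameters as given.

## 7 Conclusion

For Markov SEIR epidemics with known rates, and for forecasts that must hold in every state, a fixed panel recruited by interviews is nearly as small as any testing strategy can be. This is true on every network and at every lead time. Mapping the network and recruiting dynamically together save at most a factor $O(\log^2(1/\varepsilon))$, and on some directed networks they save that much.

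Several questions remain. First, our constants are large and have not been optimized, and the design has not been tested on city-scale data. Second, we do not know whether the logarithmic factor is necessary on undirected networks. Third, it would be useful to allow missed infections and uncertain rates. Finally, a planner who trusts a prior on the seeds may need far fewer sensors on some networks, and a design that is nearly optimal for each such prior is still missing.
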